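\documentclass[reprint,amsmath,amssymb,aps,prx,floatfix]{revtex4-2}
\usepackage{amsthm,braket,bm,bbm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\scb}{\sigma_{\mathrm{cb}}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Which differential equations are fast-solvable from a block-encoding alone?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum algorithms for a linear system usually see its matrix only through a block-encoding, and their cost grows with the condition number~$\kappa$.
Preconditioners that remove this factor for elliptic equations have so far needed additional input.
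Here we determine when the block-encoding alone suffices.
For any affine family of Hermitian $N\times N$ matrices that a known preconditioner makes well conditioned, the query cost of block-encoding the preconditioned inverse to error of order $N^{-2}$ equals, up to a logarithmic factor, a completely bounded version of the structured condition number of the family.
We then prove a dichotomy for coercive elliptic systems of any fixed order and dimension on periodic grids of width~$h$, whose unknown principal and lower-order coefficients vary independently.
If the limiting stencil determines the unknown coefficients, then $\cO(\log(1/\varepsilon))$ queries and polylogarithmically many gates block-encode the inverse, however rough the coefficients are.
Otherwise $\Omega(1/h)$ queries are necessary, even for smooth data.
Diffusion and linear elasticity fall on the fast side.
An unknown potential costs $\Omega(\kappa)$ queries, which refutes a $\kappa$-independent bound asserted for all equations that admit wavelet preconditioning.
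\end{abstract}
\maketitle

Discretizing a linear partial differential equation~(PDE) gives a system $A\bm u=\bm b$ whose condition number~$\kappa$ grows as a power of the inverse mesh width~$1/h$.
Quantum linear-system algorithms~(QLSAs) read $A$ through a block-encoding~$U_A$ and call it a number of times that is linear in~$\kappa$, which is optimal for unrestricted matrices~\cite{HHL09,GSL19,CAS22}.
Costs adapted to the individual instance are also known~\cite{DLS26}.
To reach a cost polylogarithmic in the size~$N$ of the system, an algorithm must use the fact that $A$ comes from a PDE.

On a classical computer this is the job of a preconditioner, a known matrix~$P$ for which $PAP$ is well conditioned.
Bagherimehrab \textit{et al.}~\cite{BNW23} proposed a wavelet preconditioner and introduced the term `fast-solvable' for equations with polylogarithmic cost, by analogy with fast-forwardable Hamiltonians~\cite{AA17}.
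They asserted that every symmetric, bounded and coercive equation is fast-solvable, given $U_A$ and a procedure that prepares~$\bm b$.
The obstacle is normalization.
Multiplying block-encodings of $P$, $A$ and $P$ encodes $PAP$ with an amplitude of order $1/\kappa$, so the factor removed by preconditioning returns~\cite{DP24,LS25,Sur26}.
Nie, Lai and An proved that no preconditioner avoids this loss when the factors are composed in this way~\cite{NLA26}.
The algorithms that do avoid it change the input.
They take an oracle for the coefficients of the PDE~\cite{DP24}, a separately encoded perturbation~\cite{TAW21}, or a decomposition of the matrix~\cite{OD21}.
These results leave open whether some other use of $U_A$ could succeed, and hence which equations are fast-solvable in the model where the notion was defined.

In this paper, we answer this question in two steps.
First, for an arbitrary affine family of Hermitian matrices with a known preconditioner, we identify the quantity that replaces~$\kappa$.
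It measures the sensitivity of the preconditioned matrix to perturbations that stay inside the family.
Its completely bounded version gives the query cost of high-precision preconditioned inversion up to a logarithmic factor (Theorem~\ref{thm:general}).
For families with a basis of local terms, the ordinary version gives the cost already at constant precision (Theorem~\ref{thm:local}).

Second, we classify coercive elliptic systems on periodic grids whose unknown principal and lower-order coefficients vary independently (Theorem~\ref{thm:pde}).
A finite rank test on the stencil separates the families whose query cost is independent of~$h$ from those that need $\Omega(1/h)$ queries.
On the fast side we give a gate-efficient algorithm.
To our knowledge, it is the first $\kappa$-independent solver for variable principal coefficients that uses only~$U_A$.
The dividing line differs from the one for classical preconditioning.
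In the standard difference scheme, for example, a plate of unknown rigidity is fast-solvable, whereas a plate of unknown Poisson ratio is not (Table~\ref{tab}).

Our method is to apply $U_A$ to one half of an entangled pair of registers.
This gives access to maps $X\mapsto V^\dagger(X\otimes\id)W$, and such a map can agree with $X\mapsto PXP$ on a subspace while having a far smaller norm.
Completely bounded norms have been used before to characterize Boolean query algorithms~\cite{ABP19}.
Related work includes the adversary bound for unitary oracles~\cite{Bel15} and linear transformations of an unknown Hamiltonian~\cite{OKS24}.

\textit{Notation}.---We write $\norm{\cdot}$ for the Euclidean and operator norms.
A $(\lambda,\varepsilon)$-block-encoding of $B$ is a unitary whose top-left block, multiplied by the normalization~$\lambda$, is within $\varepsilon$ of~$B$.
A query is one use of a $(1,0)$-block-encoding $U_A$ of~$A$, of its inverse, or of a controlled version.
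Algorithms must work for every such~$U_A$.
Normalizations multiply under products and add under linear combinations~\cite{GSL19}.
If $B$ has a $(\lambda,0)$-block-encoding and $\norm{B^{-1}}\le\chi$, then a $(2\chi,\varepsilon)$-block-encoding of $B^{-1}$ takes
\begin{equation}
\label{eq:qsvt}
\cO\big(\lambda\chi\log(2\lambda\chi/\varepsilon)\big)
\end{equation}
calls to it~\cite[Theorem~41]{GSL19}.
Errors in states are measured in trace distance, and $\widetilde\Theta$ hides a logarithmic factor.

\textit{Outline}.---We begin with general families of matrices and then with local ones.
Next we define the families of PDEs, describe the algorithm and the lower bound, and state the dichotomy.
We close with examples and with the consequences for the wavelet algorithm.
The proofs are in the Appendices.

\textit{The structured condition number}.---Fix a constant $\chi\ge4$.
The algorithm knows three things: a Hermitian $N\times N$ matrix $A_0$ with $\norm{A_0}\le1/4$, a real vector space $\cS$ of Hermitian matrices, and a positive-definite matrix~$P$.
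We assume that the singular values of $PA_0P$ lie in $[2/\chi,1/2]$.
The family consists of all $A\in A_0+\cS$ such that $\norm A\le1/2$ and the singular values of
\begin{equation}
A_P:=PAP
\end{equation}
lie in $[1/\chi,1]$.
Let $Q(\varepsilon)$ be the least number of queries with which one circuit gives a $(2\chi,\varepsilon)$-block-encoding of $A_P^{-1}$ for every member.
This is the central subroutine of Ref.~\cite{BNW23}.
Since $A^{-1}=PA_P^{-1}P$, it yields a block-encoding of $A^{-1}$ with no further queries.

In numerical analysis, a structured condition number measures sensitivity to perturbations of a prescribed form~\cite{HH92}.
The versions that we need are
\begin{align}
\sigma&:=\sup_{0\ne X\in\cS}\frac{\norm{PXP}}{\norm X},\\
\scb&:=\sup_{K\ge1}\ \sup_{Y\ne0}\frac{\norm{(\id_K\otimes P)Y(\id_K\otimes P)}}{\norm Y},
\end{align}
where $Y$ ranges over sums $\sum_e a_e\otimes X_e$ with $X_e\in\cS$ and $a_e\in\mathbb C^{K\times K}$.
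Thus $\scb$ is the completely bounded norm of $X\mapsto PXP$ on the complex span of~$\cS$, and $\sigma\le\scb\le\norm P^2$.

\begin{theorem}
\label{thm:general}
There are constants $\varepsilon_0,C>0$, depending only on~$\chi$, such that every family as above satisfies
\begin{align}
Q(\varepsilon)&\le C(1+\scb)\log\frac{2+\scb}{\varepsilon}&&\text{for }\varepsilon\le\varepsilon_0,\label{eq:upper}\\
Q(\varepsilon)&\ge\frac{\sigma-1}{2\chi+1}&&\text{for }\varepsilon\le\varepsilon_0,\label{eq:lower}\\
Q(\varepsilon)&\ge\frac{\scb-1}{2\chi+1}&&\text{for }\varepsilon\le\frac{\varepsilon_0}{N^2}.\label{eq:lowercb}
\end{align}
In particular, a sequence of families has $Q(\varepsilon)\le\operatorname{polylog}(N/\varepsilon)$ if and only if $\scb\le\operatorname{polylog}N$.
\end{theorem}

If $\cS$ contains the identity, then $\sigma=\norm P^2\ge(2/\chi)\norm{A_0^{-1}}$.
The loss incurred by multiplying block-encodings is then unavoidable for every algorithm.
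On other subspaces the loss can disappear entirely.

\textit{Local families}.---The ratio $\scb/\sigma$ can be as large as $N/2$ (Appendix~\ref{apx:local}).
It is bounded when the unknown matrix is assembled from local terms.

\begin{theorem}
\label{thm:local}
Suppose that $\cS$ has a basis $\{X_e\}$ of matrices of rank at most~$r$ such that, for all real vectors~$x$,
\begin{equation}
\label{eq:localbasis}
\norm x_\infty\le\Big\lVert\sum_ex_eX_e\Big\rVert\le s\norm x_\infty .
\end{equation}
Then $\scb\le6s\sqrt r\,\sigma$.
For bounded $r$ and $s$ and fixed $\varepsilon\le\varepsilon_0$, it follows that $1+Q(\varepsilon)=\widetilde\Theta(1+\sigma)$.
\end{theorem}

The hypothesis holds for the real symmetric matrices with any given pattern of at most $s$ entries per row.
It also holds for the weighted Laplacians of any given graph of bounded degree.
In that case $\sigma=\cO(1)$ when the weights are bounded above and below, however ill conditioned the graph is (Appendix~\ref{apx:local}).
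Theorems~\ref{thm:general} and~\ref{thm:local} count queries only.
For PDEs we also bound the number of gates.

\textit{Families of PDEs}.---Fix a dimension~$d$, an order~$2m$ and a number $\nu$ of components.
Consider the equation on the periodic unit cube whose form is
\begin{equation}
\label{eq:form}
\int\sum_{|\alpha|,|\beta|\le m}(\partial^\alpha v)^\dagger c_{\alpha\beta}(x)\,\partial^\beta u\,\mathrm dx .
\end{equation}
The $c_{\alpha\beta}$ are real $\nu\times\nu$ matrices, and $c$ denotes the block matrix that they form.
Symmetry is not required.

The grid is $\mathbb Z_L^d$, with $L=2^n=1/h$ and $N=\nu L^d$.
Let $(\tau^zu)(y):=u(y+z)$, let $\tau_i$ be the unit shift along axis~$i$, and let $\nabla_i:=\tau_i-\id$.
A \emph{scheme} consists of finitely many weights $\omega_\ell>0$ with sum one, together with operators~$D_{\alpha\ell}$.
Each $D_{\alpha\ell}$ is a fixed real combination of finitely many shifts, with Fourier symbol
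\begin{equation}
\label{eq:consistent}
\hat D_{\alpha\ell}(k)=(\mathrm ik)^\alpha+\cO(|k|^{|\alpha|+1}).
\end{equation}
This covers one-sided, central and higher-order differences, as well as multilinear and B-spline finite elements.
A coefficient field $c(y)$ gives the matrix
\begin{equation}
\label{eq:Ac}
A[c]:=\gamma\sum_{\ell,\alpha,\beta}\omega_\ell\,h^{2m-|\alpha|-|\beta|}D_{\alpha\ell}^\dagger\,c_{\alpha\beta}\,D_{\beta\ell}.
\end{equation}

The family consists of the matrices $A=A[c_0+c]$, where $c_0$ is a known constant and $c$ is unknown.
The values $c(y)$ lie in a known real vector space~$\cC$ and satisfy $\norm{c(y)}\le1$.
No relation between different grid points is assumed.
The constant $\gamma>0$ is chosen so that $\norm A\le1/2$.
We precondition with
\begin{equation}
P:=\Big(h^2+\sum_i\nabla_i^\dagger\nabla_i\Big)^{-m/2}
\end{equation}
and keep only the members that are coercive,
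\begin{equation}
\label{eq:coercive}
\operatorname{Re}\braket{v|A_P|v}\ge\norm v^2/\chi\quad\text{for all }v .
\end{equation}
We assume that $A_0:=A[c_0]$ satisfies Eq.~\eqref{eq:coercive} with $\chi/2$ in place of~$\chi$, for every~$h$.
Every member then has $\kappa=\Theta(h^{-2m})$, while $A_P$ has a bounded condition number.

Finally, we assume that the unknown principal and lower-order coefficients vary independently:
\begin{equation}
\label{eq:split}
\cC=\cC_{\mathrm{top}}\oplus\cC_{\mathrm{low}} .
\end{equation}
Elements of $\cC_{\mathrm{top}}$ have only blocks with $|\alpha|=|\beta|=m$, and elements of $\cC_{\mathrm{low}}$ have no such blocks.
Implied constants may depend on $d,m,\nu,c_0,\cC,\chi$ and the scheme, and all fixed real constants are taken to be efficiently computable.

The classification depends on the \emph{stencil symbol} of a constant $c\in\cC$,
\begin{equation}
\label{eq:symbol}
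S_c(k):=\sum_\ell\omega_\ell\sum_{|\alpha|=|\beta|=m}\overline{\hat D_{\alpha\ell}(k)}\,c_{\alpha\beta}\,\hat D_{\beta\ell}(k).
\end{equation}
This trigonometric polynomial is the symbol of $A[c]/\gamma$ in the limit $h\to0$.
We call the family \emph{readable} if $c\mapsto S_c$ is injective on~$\cC$.
Deciding readability means computing the rank of one matrix whose size does not depend on~$h$.
A readable family has $\cC_{\mathrm{low}}=0$.

\textit{The algorithm}.---Write $X:=A-A_0=A[c]$.
The Fourier multipliers $E_{\alpha\ell}:=h^{m-|\alpha|}D_{\alpha\ell}P$ are bounded uniformly in~$h$, and
\begin{equation}
\label{eq:factor}
PA[c]P=\gamma\sum_{\ell,\alpha,\beta}\omega_\ell\,E_{\alpha\ell}^\dagger\,c_{\alpha\beta}\,E_{\beta\ell}.
\end{equation}
A block-encoding of multiplication by $c$ would therefore give one of $A_P$ with constant normalization.
Factorizations of this kind underlie the method of Ref.~\cite{DP24}.
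Our task is to manage without access to~$c$.
The first step is the standard device of copying an index register, as used for entrywise products of block-encodings~\cite{Guo24}.

\begin{lemma}
\label{lem:read}
Fix $z,z'\in\mathbb Z^d$ and components $a,b$.
Multiplication by the function $y\mapsto\braket{y+z,a|X|y+z',b}$ has a block-encoding with normalization $\cO(1)$ that uses one query.
\end{lemma}

For the simplest diffusion scheme, $X=\gamma\sum_i\nabla_i^\dagger c_i\nabla_i$, this is enough, because the off-diagonal entries of $X$ are the numbers $-\gamma c_i(y)$.
In general an entry mixes coefficients from several cells.
Some oscillating fields~$c$, such as a checkerboard for bilinear elements, cannot be recovered at all.
We therefore also use the fact that the rows of $X$ annihilate polynomials of low degree.

\begin{lemma}
\label{lem:oneside}
Let $0\le j\le m$, and suppose that every element of $\cC$ has $c_{\alpha\beta}=0$ whenever $|\beta|<j$.
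Then $XP$ has a block-encoding with normalization $\cO(h^{j-m})$ that uses $\cO(1)$ queries.
\end{lemma}

We then split $c$ into two parts by an exact algebraic identity.
One part is a finite combination of entries of~$X$, and Eq.~\eqref{eq:factor} applies to it.
The other part contributes $(2m-1)$-fold commutators of $X$ with difference operators.
Each resulting term has at least $m$ differences on one side of~$X$.
These absorb one factor~$P$, and Lemma~\ref{lem:oneside} absorbs the other.

\begin{lemma}
\label{lem:twoside}
For a readable family, $A_P$ has a block-encoding with normalization $\cO(1)$ that uses $\cO(1)$ queries.
\end{lemma}

The block-encodings in these lemmas are exact, and implementing them to error $\varepsilon$ takes $\operatorname{poly}(n,\log(1/\varepsilon))$ gates.

\textit{The lower bound}.---If $S_{c^*}=0$ for some nonzero~$c^*$, then a slowly modulated multiple of $c^*$ changes the entries of $A$ by only $\cO(h)$.
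It nevertheless changes the limiting PDE, and so changes the solution by a constant.
We write $\ket{\bm u}$ for the normalized solution.

\begin{lemma}
\label{lem:hard}
Let $0\ne c^*\in\cC$ and $g>0$.
Suppose that $\norm{A[\cos(h\theta\cdot y)c^*]}=\cO(h^g)$ for each fixed $\theta\in2\pi\mathbb Z^d$.
Then there are a constant $\varepsilon_1>0$ and a fixed plane wave $\bm b$ for which preparing $\ket{\bm u}$ to error $\varepsilon_1$ takes $\Omega(h^{-g})$ queries, even on average.
This holds under the promise that $c$ is either zero or one specified cosine.
\end{lemma}

\textit{Complexity}.---Let $\mathcal P_{\bm b}$ prepare the normalized state~$\ket{\bm b}$, and let $\varrho$ be a known upper bound on $\norm{h^mP\ket{\bm b}}^{-2}$.
One can take $\varrho=\cO(1)$ when $\bm b$ samples a fixed nonzero continuous function.

\begin{theorem}
\label{thm:pde}
Consider a family of coercive PDEs on the periodic grid, as defined by Eqs.~\eqref{eq:form}--\eqref{eq:split}.

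\textup{(a)} If the family is readable, then $(2\chi,\varepsilon)$-block-encodings of $A_P^{-1}$ and of $h^{2m}A^{-1}$ take $\cO(\log(1/\varepsilon))$ queries and $\operatorname{poly}(n,\log(1/\varepsilon))$ gates.
Preparing $\ket{\bm u}$ to error $\varepsilon$ takes, on average, $\cO(\varrho)$ uses of $\mathcal P_{\bm b}$, $\cO(\varrho\log(\varrho/\varepsilon))$ queries and $\varrho\operatorname{poly}(n,\log(\varrho/\varepsilon))$ gates.

\textup{(b)} If it is not readable, then each of these three tasks takes $\Omega(1/h)$ queries at some constant error, even for smooth coefficients and a fixed plane wave~$\bm b$.

\textup{(c)} In either case, with $j$ as in Lemma~\ref{lem:oneside}, the two block-encodings take $\cO(h^{j-2m}\log(1/h\varepsilon))$ queries.
\end{theorem}

In case~(a), amplitude estimation~\cite{BHM02} also gives $h^{4m}\bm u^\dagger M\bm u$ to additive error $\varepsilon$ with $\cO(\varepsilon^{-1}\log(1/\varepsilon))$ queries.
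This holds for every unit vector $\bm b$ and every observable $M$ block-encoded with normalization one.

\textit{Examples}.---The lowest-order Taylor term of $S_c$ is the principal symbol $\sum_{|\alpha|=|\beta|=m}c_{\alpha\beta}k^{\alpha+\beta}$ of the PDE.
If this symbol determines~$c$, the family is readable in every scheme.
A nonzero principal coefficient with zero principal symbol is a quadratic null Lagrangian~\cite{BCO81}, and B-spline finite elements preserve its vanishing.
For these elements the criterion is therefore intrinsic to the PDE:
\emph{the family is fast-solvable if and only if $\cC$ contains no lower-order term and no null Lagrangian.}
Table~\ref{tab} lists standard cases, with matching upper and lower bounds for the slow ones.
The Hall coefficient and the Poisson ratio are principal coefficients, but each multiplies a null Lagrangian.

\begin{table}
\caption{Queries needed to prepare $\ket{\bm u}$ at a small constant error, in the worst case over the family and over right-hand sides with $\varrho$ below a sufficiently large constant.
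The entries are derived in Appendix~\ref{apx:examples}.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{llcc}
Unknown coefficient&Scheme&$\kappa$&Queries\\
\hline
Symmetric diffusion tensor&any&$h^{-2}$&$\cO(1)$\\
Elasticity tensor&any&$h^{-2}$&$\cO(1)$\\
Plate rigidity&any&$h^{-4}$&$\cO(1)$\\
Drift velocity&any&$h^{-2}$&$\widetilde\Theta(h^{-1})$\\
Hall coefficient ($d=2$)&bilinear&$h^{-2}$&$\widetilde\Theta(h^{-1})$\\
Plate Poisson ratio&central&$h^{-4}$&$\widetilde\Theta(h^{-2})$\\
Potential&any&$h^{-2m}$&$\widetilde\Theta(h^{-2m})$
\end{tabular}
\end{ruledtabular}
\end{table}

\textit{The wavelet algorithm}.---Theorem~1 of Ref.~\cite{BNW23} states that $\cO(\log(1/\varepsilon))$ queries generate a certain solution state~$\ket\psi$, for a class that includes Sturm--Liouville operators.
Its proof takes the eigenvalues of the preconditioned matrix to be of order one.
For second-order equations they are of order~$h^2$.
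The following shows that the statement itself fails.

\begin{corollary}
\label{cor}
Let $A$ be the three-point discretization of $-\mathrm d^2/\mathrm dx^2+q$ on $N$ periodic points, scaled as in Appendix~\ref{apx:wavelet}.
Let $q$ be either the constant~$1$ or the constant~$2$, and let $b(x)=1+\cos2\pi x$.
Preparing $\ket{\bm u}$ to a small constant error takes $\Omega(N^2)$ queries.
So does preparing the state $\ket\psi$ of Ref.~\cite{BNW23}, for any wavelet that makes the preconditioned condition number bounded.
\end{corollary}

For readable families, on the other hand, the query count claimed in Ref.~\cite{BNW23} is attained by our algorithm whenever the wavelet preconditioner is spectrally equivalent to~$P$ (Appendix~\ref{apx:wavelet}).

\textit{Conclusion and discussion}.---A good classical preconditioner does not by itself make a family of linear systems fast-solvable from~$U_A$.
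The family must also exclude perturbations that are small in $A$ but large in $PAP$, and Theorem~\ref{thm:general} shows that the completely bounded form of this condition is necessary and sufficient for polylogarithmic query cost.
For the elliptic families considered here, it reduces to the question of whether the stencil determines the coefficients.

Our lower bounds concern access through $U_A$.
They do not apply to algorithms with coefficient oracles, and they identify the equations for which such extra input is indispensable.
We make no claim about speedups over classical algorithms.
Three questions remain open: the exact exponent of $1/h$ for a general unreadable family, the classification without Eq.~\eqref{eq:split}, and the constant-precision cost of families with no local basis.

\onecolumngrid
\appendix

\section{Query complexity of a general family}
\label{apx:general}

In this appendix, we prove Theorem~\ref{thm:general}.
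Put $\Phi(X):=PXP$ and $B_0:=PA_0P$.
Constants depend only on~$\chi$.

\subsection{The upper bound}

We use Wittstock's extension theorem and the factorization of completely bounded maps~\cite[Theorems~8.2 and~8.4]{Pau02}.
In finite dimensions they say the following.
If a linear map $\Phi$ from a subspace of $\mathbb C^{N\times N}$ to $\mathbb C^{N\times N}$ has completely bounded norm~$\scb$, then there are an integer $K$ and contractions $V,W:\mathbb C^N\to\mathbb C^N\otimes\mathbb C^K$ such that $\Phi(X)=\scb V^\dagger(X\otimes\id_K)W$ on that subspace.
Since $A-A_0\in\cS$,
\begin{equation}
A_P=B_0-\scb V^\dagger(A_0\otimes\id_K)W+\scb V^\dagger(A\otimes\id_K)W .
\end{equation}
The matrices $B_0$, $A_0$, $V$ and $W$ are known contractions, so they can be block-encoded without queries.
One query therefore gives a $(1+2\scb,0)$-block-encoding of~$A_P$.
Equation~\eqref{eq:qsvt} now gives Eq.~\eqref{eq:upper}.

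\subsection{The lower bounds}

The idea is to differentiate the circuit with respect to~$A$.
For $\norm A\le1/2$ we use the oracle
\begin{equation}
\label{eq:halmos}
U(A):=\begin{pmatrix}A&\sqrt{\id-AA^\dagger}\\\sqrt{\id-A^\dagger A}&-A^\dagger\end{pmatrix},
\end{equation}
with any further ancilla qubits left idle.
For Hermitian $A$ it is its own inverse.
Consider a circuit with $Q$ queries that solves the task to error $\varepsilon\le1$, and let $G(A)$ be its top-left $N\times N$ block.
With $F(A):=(PAP)^{-1}$, we have $\norm{2\chi G(A)-F(A)}\le\varepsilon$ on the family.

Let $U'$, $G'$ and $F'$ be the derivatives at $A_0$ in Hermitian directions, extended complex-linearly.
Expand $\sqrt{\id-A^2}$ as a power series.
The derivative of $A^{2i}$ is a sum of $2i$ maps $X\mapsto A_0^aXA_0^{2i-1-a}$, each with completely bounded norm at most $\norm{A_0}^{2i-1}$.
Summing the series gives
\begin{equation}
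\norm{U'}_{\mathrm{cb}}\le1+\frac{\norm{A_0}}{\sqrt{1-\norm{A_0}^2}}\le2 .
\end{equation}
By the product rule, $G'$ is a sum of $Q$ maps of the form $X\mapsto V_i(U'(X)\otimes\id)W_i$ with fixed contractions $V_i$ and $W_i$.
Hence
\begin{equation}
\label{eq:Gcb}
\norm{G'}_{\mathrm{cb}}\le2Q .
\end{equation}

Now take $X\in\cS$ with $\norm X=1$, and let $0\le t\le1/4$.
The same series shows that the first two $t$-derivatives of $U(A_0+tX)$ have norm at most~$2$.
The second derivative of $G(A_0+tX)$ thus has norm at most $4Q^2$, and
\begin{equation}
\label{eq:taylorG}
\norm{G(A_0+tX)-G(A_0)-tG'(X)}\le2Q^2t^2 .
\end{equation}
If also $t\sigma\le1/\chi$, then $A_0+tX$ belongs to the family.
In that case $F'(X)=-B_0^{-1}\Phi(X)B_0^{-1}$ and the resolvent identity give
\begin{equation}
\label{eq:taylorF}
\norm{F(A_0+tX)-F(A_0)-tF'(X)}\le\chi^3\sigma^2t^2 .
\end{equation}
Put $\bar Q:=1+Q+\sigma$ and $t:=\sqrt\varepsilon/(\chi\bar Q)$, which meets both conditions on~$t$.
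For $\Delta:=2\chi G'-F'$, Eqs.~\eqref{eq:taylorG} and~\eqref{eq:taylorF} imply
\begin{equation}
\norm{\Delta(X)}\le2\varepsilon/t+(4\chi Q^2+\chi^3\sigma^2)t\le C_1\sqrt\varepsilon\,\bar Q .
\end{equation}
Splitting into Hermitian and anti-Hermitian parts shows that $\norm\Delta\le2C_1\sqrt\varepsilon\,\bar Q$ on the complex span of~$\cS$.
Any linear map into $\mathbb C^{N\times N}$ satisfies $\norm\Delta_{\mathrm{cb}}\le N\norm\Delta$~\cite[Corollary~2.2.4]{ER00}.

Finally, $\Phi(X)=-B_0\big(2\chi G'(X)-\Delta(X)\big)B_0$ and $\norm{B_0}\le1/2$.
With Eq.~\eqref{eq:Gcb} and $\sigma\le\scb$, this gives
\begin{equation}
\sigma\le\chi Q+\tfrac12C_1\sqrt\varepsilon\,(1+Q+\sigma),\qquad
\scb\le\chi Q+\tfrac12C_1N\sqrt\varepsilon\,(1+Q+\scb).
\end{equation}
Take $\varepsilon_0:=\min(1/2,C_1^{-2})$.
For $\varepsilon\le\varepsilon_0$ the first inequality gives $\sigma\le(2\chi+1)Q+1$.
For $\varepsilon\le\varepsilon_0/N^2$ the second gives the same bound on~$\scb$.
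These are Eqs.~\eqref{eq:lower} and~\eqref{eq:lowercb}.
\qed

\section{Local families}
\label{apx:local}

For $r=1$, the fact behind Theorem~\ref{thm:local} is due to Tselishchev~\cite{Tse25}: a bounded map on $\ell^\infty$ that sends each unit vector to a rank-one operator is completely bounded.
We use a random-sign argument of the same kind.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $M_e:=PX_eP$.
Choose $x_e$ to be the sign of the real part of $\braket{u|M_e|v}$, and then the sign of its imaginary part.
Equation~\eqref{eq:localbasis} gives
\begin{equation}
\label{eq:abs}
\sum_e|\braket{u|M_e|v}|\le2s\sigma\norm u\norm v\qquad\text{for all }u,v .
\end{equation}

Let $Y=\sum_ea_e\otimes X_e$ have norm at most one.
For a given~$e$, choose unit vectors $f,f'$ with $\braket{f|a_e|f'}=\norm{a_e}$.
The matrix $\sum_{e'}\braket{f|a_{e'}|f'}X_{e'}$ has norm at most one, and so does its Hermitian part.
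Equation~\eqref{eq:localbasis} then gives $\norm{a_e}\le1$.

Take unit vectors $u=\sum_i\ket i\otimes u_i$ and $v=\sum_j\ket j\otimes v_j$, and define $(Z_e)_{ij}:=\braket{u_i|M_e|v_j}$.
This matrix has rank at most~$r$.
In terms of the trace and Frobenius norms,
\begin{equation}
\Big|\bra u\sum_ea_e\otimes M_e\ket v\Big|\le\sum_e\norm{Z_e}_1\le\sqrt r\sum_e\norm{Z_e}_2 .
\end{equation}
Let $g$ and $g'$ be independent vectors of uniform random signs.
The variable $g^TZ_eg'$ has second absolute moment $\norm{Z_e}_2^2$ and fourth absolute moment at most $9\norm{Z_e}_2^4$.
By H\"older's inequality, $\mathbb E|g^TZ_eg'|\ge\norm{Z_e}_2/3$.
Apply Eq.~\eqref{eq:abs} to $\sum_ig_iu_i$ and $\sum_jg'_jv_j$, whose expected norms are at most one.
This gives $\sum_e\norm{Z_e}_2\le6s\sigma$, so $\scb\le6s\sqrt r\,\sigma$.
The last claim follows from Eqs.~\eqref{eq:upper} and~\eqref{eq:lower}.
\end{proof}

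For a sparsity pattern, use the basis $\ket i\!\bra i$ and $\ket i\!\bra j+\ket j\!\bra i$.
For a graph of maximum degree $\delta$ with Laplacian $L_G$, use $X_e=(\ket i-\ket j)(\bra i-\bra j)$ for each edge $e=\{i,j\}$, so that $r=1$ and $s=2\delta$.
Let $A_0:=(L_G+M)/(8\delta+4)$, where $0\le M\le\id$ is any known term that makes $A_0$ invertible, and let $P:=A_0^{-1/2}/2$.
Since $\pm X\le\norm x_\infty L_G\le\norm XL_G$ for $X=\sum_ex_eX_e$, we obtain $\sigma\le2\delta+1$.
A larger constant ratio between the weights is accommodated by rescaling and by increasing~$\chi$.

Without locality, $\sigma$ and $\scb$ can be far apart.
Let $N=2K$ and let $\cS$ consist of the matrices $Z\oplus K^{-1}Z^T$ with $Z$ Hermitian.
Take $A_0=(\id\oplus K^{-1}\id)/4$ and $P=\id\oplus\sqrt K\id$.
Then $\Phi(Z\oplus K^{-1}Z^T)=Z\oplus Z^T$, so $\sigma=1$.
However, $Y=\sum_{ij}\ket i\!\bra j\otimes(\ket j\!\bra i\oplus K^{-1}\ket i\!\bra j)$ has norm one and its image has norm~$K$.
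Hence $\scb\ge N/2$.

\section{Detailed description of the algorithm}
\label{apx:algorithm}

Let $R$ bound the range of the stencil in Eq.~\eqref{eq:Ac}.
We may assume $L>2R$, because on the finitely many smaller grids a generic QLSA meets all the stated bounds.
Then $X$ has a unique expansion
\begin{equation}
X=\sum_{|z|_\infty\le R}X_z\tau^z,\qquad X_z(y):=\braket{y|X|y+z}\in\mathbb R^{\nu\times\nu},
\end{equation}
in which $X_z$ acts by multiplication.
Since $A_0$ is known, one query block-encodes $X=A-A_0$ with normalization $\cO(1)$.

The symbol of $P$ is comparable to $(h+|k|)^{-m}$ for $k\in[-\pi,\pi]^d$.
The multipliers $E_{\alpha\ell}$, $h^mP$ and $PA_0P$ are therefore bounded, and so is $\nabla^\beta P$ for $|\beta|\ge m$.
Each can be block-encoded with constant normalization by Fourier transforms, arithmetic and controlled rotations.
For $h^mP$ the normalization is one.
The only denominators in the symbols are powers of a quantity that is at least~$h^2$.
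Hence $\cO(n+\log(1/\varepsilon))$ bits of precision suffice, and the gate cost is $\operatorname{poly}(n,\log(1/\varepsilon))$.
Implementation errors add over a circuit, so we treat these block-encodings as exact.

\subsection{Reading the stencil}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
Define isometries by $V\ket y:=\ket{y+z,a}\ket y$ and $W\ket y:=\ket{y+z',b}\ket y$.
Each is a copy followed by an addition of a constant.
Then
\begin{equation}
\braket{y'|V^\dagger(X\otimes\id)W|y}=\delta_{yy'}\braket{y+z,a|X|y+z',b},
\end{equation}
which is the required multiplication operator.
\end{proof}

Call a matrix-valued field \emph{accessible} if each of its components is a fixed finite linear combination of the functions in Lemma~\ref{lem:read}.
Multiplication by an accessible field has a block-encoding with normalization $\cO(1)$ that uses $\cO(1)$ queries.

\begin{proof}[Proof of Lemma~\ref{lem:oneside}]
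Let $\bm R:=(R,\dots,R)$.
Substituting $\tau_i=\id+\nabla_i$ gives
\begin{equation}
X=\sum_{\beta\in\{0,\dots,2R\}^d}Y_\beta\nabla^\beta\tau^{-\bm R},\qquad Y_\beta:=\sum_z\binom{z+\bm R}{\beta}X_z .
\end{equation}
The fields $Y_\beta$ are accessible.
The values $Y_\beta(y)$ are the Taylor coefficients at $t=(1,\dots,1)$ of the polynomial $\sum_zX_z(y)t^{z+\bm R}$.

In Eq.~\eqref{eq:Ac}, move each coefficient to the left of the shifts in $D_{\alpha\ell}^\dagger$.
Every term becomes a field times $\tau^zD_{\beta\ell}$ with $|\beta|\ge j$.
By Eq.~\eqref{eq:consistent}, the Laurent polynomial that defines $D_{\beta\ell}$ vanishes to order $|\beta|$ at $t=(1,\dots,1)$.
It follows that $Y_\beta=0$ for $|\beta|<j$.
For $|\beta|\ge j$, the multiplier $\nabla^\beta P$ has norm $\cO(h^{j-m})$.
The identity $XP=\sum_{|\beta|\ge j}Y_\beta(\nabla^\beta P)\tau^{-\bm R}$ now gives the block-encoding.
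\end{proof}

\subsection{The preconditioned matrix}

\begin{proof}[Proof of Lemma~\ref{lem:twoside}]
A readable family has $\cC=\cC_{\mathrm{top}}$, so Lemma~\ref{lem:oneside} applies with $j=m$.
It also applies to $X^\dagger=X^T$, whose entries are entries of~$X$.
Thus $XP$ and $PX$ both have block-encodings with normalization $\cO(1)$.

Let a real Laurent polynomial $f(t)=\sum_zf_zt^z$ act on fields and on matrices by
\begin{equation}
(f\cdot c)(y):=\sum_zf_z\,c(y+z),\qquad f\cdot X:=\sum_zf_z\,\tau^zX\tau^{-z}.
\end{equation}
The operators $D_{\alpha\ell}$ commute with shifts, so $f\cdot A[c]=A[f\cdot c]$.

Collect the fields $X_z$ into one vector field~$\bm X$, and fix a basis of~$\cC$.
By Eq.~\eqref{eq:Ac}, $\bm X=\Gamma\cdot c$ for a matrix $\Gamma(t)$ of Laurent polynomials.
This matrix does not depend on~$h$, because all blocks have $|\alpha|=|\beta|=m$.
Its value $\Gamma(1)$ at $t=(1,\dots,1)$ sends a constant $c$ to the Fourier coefficients of~$\gamma S_c$.
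By readability, $\Gamma(1)$ has a left inverse~$\Psi$.
Put $p:=\det(\Psi\Gamma)$.
Then $p(1)=1$, and Cramer's rule gives
\begin{equation}
p\cdot c=\big(\operatorname{adj}(\Psi\Gamma)\,\Psi\big)\cdot\bm X .
\end{equation}
Hence $p\cdot c$ is accessible.

Let $f:=(1-p)^{2m-1}$.
Since $p$ divides $1-f$, the field $\tilde c:=(1-f)\cdot c$ is accessible too.
We have the exact decomposition
\begin{equation}
PXP=PA[\tilde c]P+P(f\cdot X)P .
\end{equation}
The first term has a block-encoding with normalization $\cO(1)$ by Eq.~\eqref{eq:factor}.

For the second term, note that $1-p$ lies in the ideal generated by $t_1-1,\dots,t_d-1$.
So $f$ is a combination, with Laurent polynomial coefficients, of products of $2m-1$ of these generators.
Each generator acts as a commutator:
\begin{equation}
(t_i-1)\cdot X=(\nabla_iX-X\nabla_i)\tau_i^{-1}.
\end{equation}
Therefore $f\cdot X$ is a fixed finite combination of operators $\tau^z\nabla^aX\nabla^b\tau^{z'}$, where the multi-indices satisfy $|a|+|b|=2m-1$.
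Either $|a|\ge m$ or $|b|\ge m$.
As $P$ commutes with shifts, we can write, in the two cases,
\begin{equation}
P\nabla^aX\nabla^bP=(\nabla^aP)(XP)\nabla^b\qquad\text{or}\qquad P\nabla^aX\nabla^bP=\nabla^a(PX)(\nabla^bP).
\end{equation}
Every factor on the right has normalization $\cO(1)$.
Adding the known multiplier $PA_0P$ completes the proof.
\end{proof}

\subsection{Inversion and state preparation}

\begin{proof}[Proof of Theorem~\ref{thm:pde}(a) and (c)]
Coercivity gives $\norm{A_P^{-1}}\le\chi$.
For~(a), combine Lemma~\ref{lem:twoside} with Eq.~\eqref{eq:qsvt}.
For~(c), Lemma~\ref{lem:oneside} and $\norm P=h^{-m}$ give a block-encoding of $A_P$ with normalization $\cO(h^{j-2m})$, and Eq.~\eqref{eq:qsvt} applies again.
In both cases the second block-encoding follows from
\begin{equation}
\label{eq:inverse}
h^{2m}A^{-1}=(h^mP)A_P^{-1}(h^mP).
\end{equation}

To prepare the state, put $w:=A_P^{-1}P\ket{\bm b}$.
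Equation~\eqref{eq:factor} shows that $\norm{A_P}=\cO(1)$, so
\begin{equation}
\norm{A^{-1}\ket{\bm b}}\ge\operatorname{Re}\braket{\bm b|A^{-1}|\bm b}=\operatorname{Re}\braket{w|A_P|w}\ge\frac{\norm w^2}{\chi}=\Omega\big(\norm{P\ket{\bm b}}^2\big).
\end{equation}
Applying the block-encoding of Eq.~\eqref{eq:inverse} to $\ket{\bm b}$ therefore succeeds with amplitude $\Omega(1/\varrho)$.
We build it with error a small constant times $\varepsilon/\varrho$ and use amplitude amplification, which takes $\cO(\varrho)$ rounds on average~\cite[Theorem~3]{BHM02}.
\end{proof}

If $\bm b$ samples a fixed nonzero continuous function, one of its discrete Fourier coefficients converges to a nonzero value at a fixed frequency.
The symbol of $h^mP$ is bounded below at that frequency, so $\varrho=\cO(1)$.

\section{Lower bounds for PDEs}
\label{apx:lower}

We use the hybrid argument~\cite{BBB97}.
If $\norm A,\norm{A'}\le1/2$, the power series of the square root shows that the oracles of Eq.~\eqref{eq:halmos} satisfy $\norm{U(A)-U(A')}\le2\norm{A-A'}$.
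After $Q$ queries the two outputs are thus within trace distance $2Q\norm{A-A'}$.
If the target states are a constant distance apart, then
\begin{equation}
\label{eq:hybrid}
Q=\Omega\big(1/\norm{A-A'}\big)
\end{equation}
at a small enough constant error.
The same holds for the expected number of queries.
By Markov's inequality, stopping after a large constant multiple of that number changes the output by only a small constant.

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
The matrix polynomial
\begin{equation}
\Pi(\zeta,\xi):=\sum_{\alpha,\beta}(-\mathrm i\zeta)^\alpha\,c^*_{\alpha\beta}\,(\mathrm i\xi)^\beta
\end{equation}
is nonzero, because $\zeta$ and $\xi$ are independent variables.
Choose distinct $\zeta,\xi\in2\pi\mathbb Z^d$ with $\Pi(\zeta,\xi)\ne0$.
Put $\theta:=\zeta-\xi$ and $X:=A[\cos(h\theta\cdot y)c^*]$.
Equation~\eqref{eq:factor} gives $\norm{PXP}=\cO(1)$.
So $A_\delta:=A_0+\delta X$ belongs to the family for all small enough constants $\delta>0$.

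Expand $(PA_\delta P)^{-1}$ in a Neumann series and use Eq.~\eqref{eq:inverse}.
Uniformly in~$h$,
\begin{equation}
\label{eq:expansion}
h^{2m}A_\delta^{-1}=h^{2m}A_0^{-1}-\delta\,h^{2m}A_0^{-1}XA_0^{-1}+\cO(\delta^2),\qquad\norm{h^{2m}A_\delta^{-1}}\le\chi .
\end{equation}
Let $\ket\xi$ be the normalized plane wave $\mathrm e^{\mathrm ih\xi\cdot y}$.
By Eq.~\eqref{eq:consistent}, as $h\to0$ we have the limits of $\nu\times\nu$ matrices
\begin{equation}
h^{-2m}\braket{\zeta|X|\xi}\to\tfrac\gamma2\Pi(\zeta,\xi),\qquad h^{-2m}\braket{\xi|A_0|\xi}\to a_0(\xi).
\end{equation}
The matrices $a_0(\xi)$ and $a_0(\zeta)$ are invertible by coercivity.
Choose a unit vector $v$ with $\Pi(\zeta,\xi)a_0(\xi)^{-1}v\ne0$, and take $\ket{\bm b}:=\ket\xi\otimes v$.

The solution for $A_0$ has only the frequency~$\xi$.
By Eq.~\eqref{eq:expansion}, the component of $h^{2m}A_\delta^{-1}\ket{\bm b}$ at frequency $\zeta$ has norm at least $C_2\delta-C_3\delta^2$ for small~$h$, with constants $C_2,C_3>0$.
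The whole vector has norm at most~$\chi$.
Fix $\delta$ small enough that this lower bound is positive.
The two normalized solutions are then a constant distance apart, while $\norm{A_\delta-A_0}=\cO(h^g)$.
Equation~\eqref{eq:hybrid} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pde}(b)]
Take $0\ne c^*\in\cC$ with $S_{c^*}=0$.
The matrix $A[\mathrm e^{\pm\mathrm ih\theta\cdot y}c^*]$ maps the grid frequency $k$ to $k\pm h\theta$, with matrix element
\begin{equation}
\label{eq:element}
\gamma\sum_{\ell,\alpha,\beta}\omega_\ell\,h^{2m-|\alpha|-|\beta|}\,\overline{\hat D_{\alpha\ell}(k\pm h\theta)}\,c^*_{\alpha\beta}\,\hat D_{\beta\ell}(k)=\gamma S_{c^*}(k)+\cO(h)=\cO(h),
\end{equation}
uniformly in~$k$.
Its norm is the largest norm of these elements, so Lemma~\ref{lem:hard} applies with $g=1$.
Either block-encoding prepares $\ket{\bm u}$ for this $\bm b$ with $\cO(1)$ uses, as in Appendix~\ref{apx:algorithm}.
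The bound therefore holds for the block-encodings as well.
\end{proof}

\section{Examples}
\label{apx:examples}

\subsection{Finite elements}

Consider tensor-product B-splines of degree at least~$m$, with coefficients that are constant on each cell.
Gauss quadrature evaluates Eq.~\eqref{eq:form} exactly.
The value of $h^{|\alpha|}\partial^\alpha u$ at the $\ell$th node of a cell is a finite combination $D_{\alpha\ell}$ of the spline coefficients.
Differentiating a spline takes differences of its coefficients, and B-splines sum to one, so Eq.~\eqref{eq:consistent} holds.
If a constant $c\in\cC_{\mathrm{top}}$ has zero principal symbol, then Eq.~\eqref{eq:form} vanishes on all periodic $H^m$ functions by Plancherel's theorem.
It vanishes in particular on splines, so $S_c=0$.
Conversely, $S_c=0$ forces the principal symbol to vanish, by Taylor expansion at $k=0$.

\subsection{Readable families}

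A symmetric diffusion tensor is determined by the quadratic form $\sum_{ij}c_{ij}k_ik_j$.
For an elasticity tensor $C_{ijab}$, with form $\sum\partial_jv_i\,C_{ijab}\,\partial_bu_a$, a zero principal symbol means $C_{ijab}=-C_{ibaj}$.
Also $C_{ijab}=C_{jiab}$.
For fixed~$a$, this is a three-index tensor that is symmetric in one pair and antisymmetric in an overlapping pair, so it is zero.
The energy density of a plate with rigidity $D$ and Poisson ratio $\mu$ is
\begin{equation}
\label{eq:plate}
D\big[(\Delta u)^2-2(1-\mu)\det\nabla^2u\big].
\end{equation}
Its principal symbol is $D|k|^4$, which determines $D$ when $\mu$ is a known constant.
These three families are therefore readable in every scheme.

\subsection{Unreadable families}

A potential has $\alpha=\beta=0$.
Lemma~\ref{lem:hard} applies with $g=2m$, and Theorem~\ref{thm:pde}(c) applies with $j=0$.
A drift has $m=1$, $\alpha=0$ and $|\beta|=1$, which gives $g=1$ and $j=1$.
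The Hall coefficient multiplies $\partial_1v\,\partial_2u-\partial_2v\,\partial_1u$, which has zero principal symbol.
For bilinear elements we thus have $S_{c^*}=0$, and again $g=1$ and $j=1$.

Now let $D$ be a known constant in Eq.~\eqref{eq:plate} and let $\mu$ be unknown.
It multiplies the form
\begin{equation}
\partial_1^2v\,\partial_2^2u+\partial_2^2v\,\partial_1^2u-2\,\partial_1\partial_2v\,\partial_1\partial_2u .
\end{equation}
The central scheme uses three-point second differences at each node.
It evaluates the mixed difference on the four adjacent cells, with weights $1/4$.
Put $\eta_i:=2\sin(k_i/2)$ and $\eta_i':=2\sin((k_i\pm h\theta_i)/2)$.
Up to a constant factor, the matrix element in Eq.~\eqref{eq:element} is
\begin{equation}
\eta_1'^2\eta_2^2+\eta_2'^2\eta_1^2-2\eta_1\eta_2\eta_1'\eta_2'\cos\frac{h\theta_1}2\cos\frac{h\theta_2}2=(\eta_1'\eta_2-\eta_2'\eta_1)^2+\cO(h^2)=\cO(h^2).
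\end{equation}
Hence $g=2$, and $j=m=2$ gives the matching upper bound.

\section{The wavelet solution state}
\label{apx:wavelet}

Let $W$ be the wavelet transform and $P_w$ the diagonal preconditioner of Ref.~\cite{BNW23}, with $\norm{P_w}=1$.
Put $A_w:=P_wWAW^\dagger P_w$.
The state defined there is
\begin{equation}
\ket\psi=\frac1{2\xi}\sum_{a,b\in\{0,1\}}\ket{ab}\,W^\dagger U^aA_w^{-1}U^bW\ket{\bm b},
\end{equation}
where $U^0$ and $U^1$ are known unitaries with average~$P_w$, and $\xi\le\norm{A_w^{-1}}$ normalizes the state.
Projecting the first two qubits onto $\ket{++}$ leaves the vector $A^{-1}\ket{\bm b}/\xi$.

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $h=1/N$ and $A_q:=(\nabla^\dagger\nabla+qh^2)/12$.
Then $\norm{A_q}\le1/2$ and $\norm{A_1-A_2}=h^2/12$.
The solution is
\begin{equation}
u_q(y)=\frac{12}{h^2}\left[\frac1q+\frac{\cos2\pi hy}{q+\lambda_h}\right],\qquad\lambda_h:=\frac{4\sin^2\pi h}{h^2}\to4\pi^2 .
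\end{equation}
The ratio $q/(q+\lambda_h)$ of its two components differs by a constant between $q=1$ and $q=2$.
Equation~\eqref{eq:hybrid} gives the first claim.

For the second, note that $\norm{A_w}\ge\lambda_{\min}(A_q)\norm{P_w}^2\ge h^2/12$.
If $A_w$ has a bounded condition number, then $\xi\le\norm{A_w^{-1}}=\cO(h^{-2})$.
Since $\norm{A_q^{-1}\ket{\bm b}}=\Omega(h^{-2})$, the projected vectors have norms bounded below, and their directions differ by a constant.
The two states $\ket\psi$ are therefore a constant distance apart, and Eq.~\eqref{eq:hybrid} applies again.
\end{proof}

Finally, consider a readable family, and suppose that $W^\dagger P_w^2W$ and $h^{2m}P^2$ bound each other up to constant factors.
Then the known matrix $T:=h^mP_w^{-1}WP$ has all its singular values of order one, and $h^{2m}A_w^{-1}=TA_P^{-1}T^\dagger$.
Theorem~\ref{thm:pde}(a) block-encodes this well-conditioned matrix with constant normalization.
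After $\cO(1)$ rounds of amplitude amplification on average, we obtain $\ket\psi$ for every $\bm b$ with $\cO(\log(1/\varepsilon))$ queries.

\end{document}
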